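# Causal Imputation for Non-Gaussian SCMs: How Many Latent Factors Do a Few Markers Create?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the matrix of counterfactual means that a linear structural causal model (SCM) assigns to action-context pairs, when contexts are determined by $d$ marker variables. With Gaussian noise, this matrix is a fixed action effect plus a matrix of rank at most $d$ (Ribot et al., 2024). We ask what remains of this for other noise laws. The exact rank is unbounded, even with one marker. Nevertheless, under mild conditions on the noise, $r$ latent factors approximate every action to error $O(d/r)$, whatever the graph, the edge weights, and the number of variables. We determine the worst-case error up to constants and find a staircase. For ranks between about $d^{t-1}/(t-1)!$ and $d^t/t!$, the error has order $(d/r)^{t/2}$, and this step is present exactly when the noise cumulant of order $t+1$ is nonzero. As a consequence, order $d/\delta$ actions and contexts suffice to impute an entry to accuracy $\delta$. For skewed noise and $\delta\gtrsim 1/d$, no method can use fewer.

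## 1 Introduction

An experimental screen can cover only a small share of the conditions we care about. Consider predicting how a drug (an *action*) affects a cell line (a *context*) on which it was never tested. Methods for this *causal imputation* problem typically assume that the action-by-context matrix $\mathbf L$ of mean outcomes has few latent factors. The number of factors then governs how many experiments are needed.

Ribot, Squires and Uhler (2024) derive such a factor model from a linear SCM on $q$ variables. Each entry of $\mathbf L$ is a counterfactual: we condition on the context and then apply the action. In general they obtain $q$ factors and a fixed action effect, which is of little use when $q$ counts the genes in a cell. However, if contexts are determined by $d$ *markers* and the noise is Gaussian, then $d$ factors suffice. Two assumptions enter this reduction, and only the first is plausible for gene expression. This raises a question:

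> *Is the number of factors small because there are few markers, or because the noise is Gaussian?*

We show that exact low rank comes from Gaussianity, while approximate low rank comes from the markers.

**Organization of the paper and contributions.** Section 2 reviews related work, and Section 3 defines the model. Section 4 contains the following results.

- With a single marker, every non-Gaussian noise law with finite moments can produce arbitrarily large exact rank (Proposition 1).
- We bound the error of the best rank-$r$ factor model uniformly over linear SCMs (Theorem 1).
- We prove matching lower bounds for each individual noise law (Theorem 2 and Table 1).
- Ridge-regularized Synthetic Interventions attains the corresponding imputation rate, which is optimal (Theorem 3).

Complete proofs are in Appendix A.

| Noise law | Range of $r$ | Order of the worst-case error |
|---|---|---|
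| Gaussian (Ribot et al., 2024) | $r\ge d$ | $0$ |
| Exponential | $d$ to $d^2/2$ | $d/r$ |
| Exponential | $d^2/2$ to $d^3/6$ | $(d/r)^{3/2}$ |
| Uniform or Laplace | $d$ to $d^3/6$ | $(d/r)^{3/2}$ |
| Uniform or Laplace | $d^3/6$ to $d^5/120$ | $(d/r)^{5/2}$ |
| Random signs | all $r$ | $1$ |

**Table 1: Error of a factor model of rank $r$.** The four middle rows are for large $d$, with $r$ a fixed factor $1+\eta$ away from the endpoints.

## 2 Related Work

**Factor Models for Causal Imputation.** Synthetic Interventions (SI) and its relatives take a factor model as their starting point (Agarwal et al., 2020, 2026; Jiralerspong et al., 2024). Squires et al. (2022) and Ribot et al. (2024) derive one from a linear SCM. The latter is the closest work to ours, and we use its model class.

**Approximate Low Rank.** Udell and Townsend (2019) obtain rank $O(\delta^{-2}\log(m+n))$ for $m\times n$ matrices from bounded, piecewise analytic latent variable models. Building on Xu (2018), Abadie et al. (2025) obtain rank $O(\delta^{-d/\alpha})$ when outcomes are $\alpha$-Hölder functions of a $d$-dimensional confounder. These results allow nonlinear outcomes and control the entrywise error $\delta$. We treat linear SCMs and mean-square error. In return, we need no smoothness of the conditional means, and our rank $O(d/\delta)$ is linear in $d$ and independent of the size of the matrix.

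**Conditioning on Linear Projections.** Linearity of conditional means is a classical way to characterize Gaussian laws (Kagan et al., 1973), and Proposition 1(a) is in that tradition. Hall and Li (1993), Leeb (2013), and Steinberger and Leeb (2018) show that $\mathbb E[X\mid AX]$ is nearly linear for *most* low-dimensional projections $A$. In an SCM, $A$ is fixed by the graph and may be sparse, so near-linearity can fail. Theorem 1 shows that $\mathbb E[X\mid AX]$ is nearly low-dimensional for *every* $A$.

**Techniques.** We borrow integration by parts on a smooth component of the noise from Bally and Caramellino (2016), and the cumulant expansion from Barbour (1986). The bound on subsampled leverage scores is due to Cohen et al. (2015). Our lower bounds use Appell polynomials (Avram and Taqqu, 1987). The analysis of SI adapts exchangeability arguments for ridge regression (Mourtada and Rosasco, 2022). Staircases at the scales $d^t$ also occur in kernel regression (Ghorbani et al., 2021).

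## 3 Background and Setup

### 3.1 Counterfactual SCMs with Context Markers

Let $\mathbf Z=B\mathbf Z+\mathcal E$ be an acyclic linear SCM on $q$ variables, whose noise variables are independent with finite positive variances. Write $X=(X_1,\dots,X_q)$ for the noise standardized to mean zero and variance one.

An action $i$ gives its targets new linear mechanisms of their parents and new square-integrable noise independent of $X$. All other variables keep their mechanisms and their noise. This includes do-interventions. Let $Y(i)$ be the outcome variable after action $i$.

**Assumption 1.** The context $I_C\in[n]$ is a function of $\mathbf Z_{\mathcal C}$ for a set $\mathcal C$ of $d\ge 1$ markers, with $p_j=\mathbb P(I_C=j)>0$. The matrix of interest is $L_{ij}=\mathbb E[Y(i)\mid I_C=j]$.

Solving the structural equations gives
$$
S:=\mathbf Z_{\mathcal C}-\mathbb E\mathbf Z_{\mathcal C}=\sum_{k=1}^q a_kX_k,\qquad Y(i)=\alpha_i+u_i^\top X+\xi_i,
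$$
where $a_k\in\mathbb R^d$ and $\xi_i$ is centered and independent of $X$. Hence
$$
L_{ij}=\alpha_i+u_i^\top w_j,\qquad w_j=\mathbb E[X\mid I_C=j],
$$
which is the factor model of Ribot et al. (2024). Note that $\tau_i^2:=\operatorname{Var}Y(i)\ge|u_i|^2$.

### 3.2 Approximate Factor Models

**Definition.** The *rank-$r$ error* $e_r(\mathbf L)$ is the infimum of all $\delta\ge0$ for which there are $\hat\alpha_i\in\mathbb R$ and $\hat u_i,\hat v_j\in\mathbb R^r$ satisfying
$$
\sum_j p_j\big(L_{ij}-\hat\alpha_i-\langle\hat u_i,\hat v_j\rangle\big)^2\le\delta^2\tau_i^2\qquad\text{for every action }i.
$$

Let $M=\operatorname{Cov}(\mathbb E[X\mid S])$ have eigenvalues $1\ge\sigma_1^2\ge\sigma_2^2\ge\cdots$, padded with zeros. Jensen's inequality gives $\sum_jp_jw_jw_j^\top\preceq M$. Projecting each $w_j$ onto the top $r$ eigenvectors of $M$ therefore shows that
$$
e_r(\mathbf L)\le\sigma_{r+1}.\tag{1}
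$$
These context factors do not depend on the actions or on the outcome variable, so the bound also covers each coordinate of a vector-valued outcome.

## 4 Theoretical Results

A model has *noise law* $\mu$ if every $X_k$ has law $\mu$. We first show that few markers alone are not enough.

**Proposition 1.** *Let $f\ge1$ be an integer.*

*(a) For every standardized non-Gaussian law $\mu$ with all moments finite, some model with one marker and noise law $\mu$ has $e_{f-1}(\mathbf L)>0$.*

*(b) Some model with one marker and uniform $\pm1$ noise has $e_r(\mathbf L)^2\ge(1-r/f)/2$ for all $r\le f$.*

In part (b), a single marker encodes all of its causes in its binary digits. A small continuous component in the noise rules this out.

**Assumption 2 (of order $t$).** There are $\beta,\Lambda>0$ such that, for each $k$, we have $\mathbb E|X_k|^{2t+2}\le\Lambda$, and the law of $X_k$ dominates $\beta$ times Lebesgue measure on some interval of length $\beta$.

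The laws may differ across variables and may have jumps, gaps, or atoms. For example, zero-inflated noise is allowed.

### 4.1 Few Markers Give Few Approximate Factors

Let $\kappa_s$ denote the cumulant of order $s$. Call $s\ge1$ *active* if $\kappa_{s+1}(X_k)\ne0$ for some $k$, and define
$$
N_t=\sum_{s<t,\ s\text{ active}}\binom{d+s-1}{s}.
$$
Thus $N_1=0$ and $N_2=d$.

**Theorem 1.** *Let $t\ge1$ be an integer and $\eta\in(0,1]$. Under Assumptions 1 and 2, every integer $r\ge\max\{1,(1+\eta)N_t\}$ satisfies*
$$
e_r(\mathbf L)\le\sigma_{r+1}\le C\Big(\frac dr\Big)^{t/2},\qquad\sum_{h>r}\sigma_h^2\le C\,\frac{d^t}{r^{t-1}},
$$
*where $C$ depends only on $t,\eta,\beta,\Lambda$.*

*Proof (Sketch).* We expand $\mathbb E[X_k\mid S]$ in the cumulants of $X_k$, using the other noise variables to smooth the law of $S$. The term of order $s$ is linear in $\kappa_{s+1}(X_k)\,a_k^{\otimes s}$, so the terms of order below $t$ span at most $N_t$ dimensions. The squared remainder is bounded by the $t$-th power of a leverage score of $a_k$. These scores sum to $O(d)$, so all but a small multiple of $r$ of them are $O(d/r)$. ∎

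Three cases are worth stating separately.

- For $t=1$, we get $\sum_k\operatorname{Var}\mathbb E[X_k\mid S]\le Cd$. For Gaussian noise this sum equals $d$, so nonlinear inference from the markers gains at most a constant factor.
- For $t=2$, we get $e_r(\mathbf L)\le Cd/r$ for all $r\ge1$, since the range $r<2d$ is trivial. Hence $O(d/\delta)$ factors give accuracy $\delta$.
- If no noise variable is skewed, then $N_3=d$, and the case $t=3$ shows that $O(d/\delta^{2/3})$ factors suffice.

### 4.2 The Worst Case Is a Staircase

Call a standardized law $\mu$ *regular* if all its moments are finite and it dominates a positive multiple of Lebesgue measure on some interval. Let $e_r^*(\mu,d)$ be the supremum of $e_r(\mathbf L)$ over all models with noise law $\mu$ and $d$ markers.

**Theorem 2.** *Let $\mu$ be regular, let $t\ge2$ satisfy $\kappa_{t+1}(\mu)\ne0$, and let $\eta\in(0,1)$. Then*
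$$
c\Big(\frac dr\Big)^{t/2}\le e_r^*(\mu,d)\le C\Big(\frac dr\Big)^{t/2}\qquad\text{whenever}\quad(1+\eta)N_t\le r\le(1-\eta)\binom dt,
$$
*where $c,C>0$ depend only on $\mu,t,\eta$. The lower bound is attained with unit edge weights and do-interventions.*

*Proof (Sketch).* We use slightly more than $r$ hidden causes, each affecting a different set of $t$ markers. For each cause, a polynomial of degree $t$ in the markers has correlation of order at least $(d/r)^{t/2}$ with it. No subspace of dimension $r$ captures all of these correlations. ∎

If $t<t'$ are consecutive active orders, then $N_{t'}\sim\binom dt$ as $d\to\infty$. Consecutive ranges in Theorem 2 therefore meet, up to windows of arbitrarily small relative width. The error drops abruptly across each window. For exponential noise, it falls from order $d^{-1}$ to order $d^{-3/2}$ as $r$ goes from $0.49d^2$ to $0.51d^2$.

### 4.3 Consequences for Synthetic Interventions

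Draw $b+1$ actions independently from a distribution with $\mathbb E\tau_i^2\le1$. Independently of these, draw $b+1$ independent contexts from $(p_j)$. Write the resulting matrix of means as
$$
\bar F=\begin{pmatrix}F&z\\x^\top&y\end{pmatrix},\qquad F\in\mathbb R^{b\times b}.
$$
We observe every entry except $y$. Ridge-regularized SI predicts
$$
\hat y_\lambda=x^\top(F^\top F+\lambda I)^{-1}F^\top z.
$$
It uses neither the graph nor the marker values.

**Theorem 3.**

*(a) Under Assumptions 1 and 2, let $\max\{1,2N_t\}\le r\le b$ and $\lambda=(b+1)^2(d/r)^t/r$. There is an event $\mathcal G$ with*
$$
\mathbb P(\mathcal G^c)\le Cr/b,\qquad\mathbb E\big[(\hat y_\lambda-y)^2\mathbf 1_{\mathcal G}\big]\le C(d/r)^t,
$$
*where $C$ depends only on $t,\beta,\Lambda$.*

*(b) Let $\mu,t$ be as in Theorem 2, and let $2N_t\le b\le\frac14\binom dt$. There are a model with noise law $\mu$ and $d$ markers, and an action distribution as above, for which every estimator $\hat y$ satisfies*
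$$
\mathbb P\big(|\hat y-y|\ge c(d/b)^{t/2}\big)\ge c,
$$
*where $c>0$ depends only on $\mu,t$.*

Take $r$ to be a small multiple of $b$ in part (a). Once $b$ is a large multiple of $\max\{1,N_t\}$, this gives error $O((d/b)^{t/2})$ at any fixed confidence level, matching part (b). No linear span inclusion or spectral gap is assumed.

## 5 Discussion

A small marker set justifies a latent factor model well beyond the Gaussian case. The price is that the model is approximate, with worst-case error decaying as a power of the rank. The exponents are determined by which cumulants of the noise vanish.

**Limitations and Future Work.** Our errors are averaged over contexts according to their frequencies, so a rare context may be predicted poorly. Theorem 3 assumes that the observed means are exact. For fixed $d$ and regular noise, Theorem 1 gives decay faster than every power of $r$, but we have not determined the exact rate in that regime. Finally, Ribot et al. (2024) report a heavy tail of singular values in the PRISM screen. Our results show that a linear SCM with few markers can produce a heavy tail without measurement error, but we have not tested this explanation on data.

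## A Proofs

Constants $c,C$ may change from line to line and depend only on the parameters listed in the theorem being proved. We use the following consequence of the Marcinkiewicz–Zygmund inequality. For independent centered $V_k$, real coefficients $v_k$, and $p\ge2$,
$$
\Big\|\sum_kv_kV_k\Big\|_p\le C_p\,|v|\max_k\|V_k\|_p.\tag{2}
$$

### A.1 Leverage scores

For $G\subseteq[q]$ and $k\in[q]$, define
$$
\ell_k(G)=\min\Big\{|v|^2:\ v\in\mathbb R^{G\cup\{k\}},\ \sum_hv_ha_h=a_k\Big\}.
$$
This lies in $[0,1]$ and does not increase when $G$ grows.

**Lemma 1.** *Let $G$ contain each index independently with probability $\theta>0$. For every integer $h_0\ge0$, there is a deterministic set $H$ with $|H|\le h_0$ such that*
$$
\sum_{k\notin H}\mathbb E\,\ell_k(G)^t\le\frac{(td/\theta)^t}{(h_0+1)^{t-1}}.
$$

*Proof.* Let $G'$ contain each index independently with probability $\theta/t$, and put $\bar\ell_k=\mathbb E\ell_k(G')$. The numbers $\ell_k(G')$, $k\in G'$, are the diagonal entries of the projection onto the row space of the matrix $(a_k)_{k\in G'}$. They therefore sum to at most $d$. Since $\ell_k(G')$ is independent of the event $\{k\in G'\}$, we get $\sum_k\bar\ell_k\le td/\theta$.

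Because $1-(1-\theta/t)^t\le\theta$, we can couple $G$ to contain $t$ independent copies of $G'$. Monotonicity then gives $\mathbb E\ell_k(G)^t\le\bar\ell_k^{\,t}$. Let $H$ index the $h_0$ largest values of $\bar\ell_k$, or all of them if $h_0\ge q$. Each remaining value is at most $td/(\theta(h_0+1))$, and the claim follows. ∎

### A.2 Expanding one conditional mean

Let $\psi$ be the density proportional to $\exp(-1/(1-x^2))$ on $(-1,1)$. Let $\psi_k$ be its affine copy on the interval that Assumption 2 provides for $X_k$. For some $\pi\in(0,1/2]$ depending only on $\beta$, the law of $X_k$ is a mixture $\pi\psi_k+(1-\pi)\nu_k$ with $\nu_k$ a probability law.

Put $\rho_k=-\psi_k'/\psi_k$. If $V\sim\psi_k$, then $\rho_k(V)$ is centered, each of its moments is bounded in terms of $\beta$, and for smooth $\phi$,
$$
\mathbb E\phi'(V)=\mathbb E[\phi(V)\rho_k(V)].\tag{3}
$$

Set $T=2t+1$ and $\gamma=\eta/8$. Generate the pairs $(\omega_k,X_k)$ independently over $k$ as follows.

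| Label $\omega_k$ | Probability | Conditional law of $X_k$ |
|---|---|---|
| $*$ | $1-\gamma$ | its original law |
| $0$ | $\gamma(1-\pi)$ | $\nu_k$ |
| each $l\in[T]$ | $\gamma\pi/T$ | $\psi_k$ |

Let $K=\{k:\omega_k=*\}$ and $G_l=\{k:\omega_k=l\}$. Given $K$, the vector $X$ has its original law. Put $\ell_k^*=\max_{l\in[T]}\ell_k(G_l)$, and call $k\in K$ *good* if $\ell_k^*\le1/4$.

In the next lemma and its proof, all expectations and norms are conditional on $\omega$.

**Lemma 2.** *For good $k$, there are random variables $R_k$ with $\|R_k\|_2^2\le C(\ell_k^*)^t$ and the following property. If $u$ is supported on good indices and*
$$
\sum_ku_k\,\kappa_{s+1}(X_k)\,a_k^{\otimes s}=0\qquad\text{for }1\le s<t,\tag{4}
$$
*then $\mathbb E[u^\top X\mid S]=\sum_ku_kR_k$.*

*Proof.* Fix a good $k$, and abbreviate $\ell=\ell_k^*$ and $\kappa_s=\kappa_s(X_k)$.

*Step 1: Integration by parts.* For each $l\in[T]$, the minimizer defining $\ell_k(G_l)$ has $|v_k|\le1/2$. Moving that term to the other side and dividing by $1-v_k$ gives
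$$
a_k=\sum_{h\in G_l}v^{(l)}_ha_h,\qquad|v^{(l)}|^2\le4\ell.
$$
For $1\le s\le T$, define
$$
W_{k,s}=\prod_{l=1}^s\ \sum_{h\in G_l}v_h^{(l)}\rho_h(X_h).
$$
The factors are independent, so (2) gives
$$
\|W_{k,s}\|_{T+1}\le C\ell^{s/2}.\tag{5}
$$

Let $g\in C_c^\infty(\mathbb R^d)$, $S'=S-a_kX_k$, and $\phi(x)=\mathbb Eg(S'+xa_k)$. The operator $\sum_{h\in G_l}v_h^{(l)}\,\partial/\partial X_h$ acts on functions of $S'+xa_k$ as the derivative in direction $a_k$. Applying (3) successively in the disjoint groups $G_1,\dots,G_s$ yields
$$
\phi^{(s)}(x)=\big\langle a_k^{\otimes s},\mathbb E\nabla^sg(S'+xa_k)\big\rangle=\mathbb E\big[g(S'+xa_k)W_{k,s}\big].\tag{6}
$$
In particular, $\|\phi^{(T)}\|_\infty\le C\ell^{T/2}\|g\|_\infty$.

*Step 2: An expansion in $L^1$.* We have
$$
\Big|\mathbb E[X_k\phi(X_k)]-\sum_{s=1}^{T-1}\frac{\kappa_{s+1}}{s!}\,\mathbb E\phi^{(s)}(X_k)\Big|\le C\|\phi^{(T)}\|_\infty.\tag{7}
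$$
Indeed, the left side vanishes for polynomials of degree below $T$, by the recursion between moments and cumulants. We may thus subtract from $\phi$ its Taylor polynomial of degree $T-1$ at zero. The $s$-th derivative of the remainder is bounded by $|x|^{T-s}\|\phi^{(T)}\|_\infty$, and $\mathbb E|X_k|^{T+1}\le\Lambda$. This proves (7).

Define
$$
D=\mathbb E\Big[X_k-\sum_{s=1}^{T-1}\frac{\kappa_{s+1}}{s!}W_{k,s}\ \Big|\ S\Big].
$$
Since $X_k$ is independent of $(S',W_{k,s})$, (6) and (7) give $|\mathbb E[Dg(S)]|\le C\ell^{T/2}\|g\|_\infty$. Smooth compactly supported test functions determine the total variation of a finite signed measure, so $\mathbb E|D|\le C\ell^{T/2}$.

*Step 3: Passing to $L^2$.* By (5) and Jensen's inequality, $\mathbb E|D|^{T+1}\le C$. Hölder's inequality gives
$$
\mathbb ED^2\le(\mathbb E|D|)^{(T-1)/T}\,(\mathbb E|D|^{T+1})^{1/T}\le C\ell^{(T-1)/2}=C\ell^t.
$$
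Set $R_k=D+\sum_{s=t}^{T-1}\frac{\kappa_{s+1}}{s!}\mathbb E[W_{k,s}\mid S]$. Then $\|R_k\|_2^2\le C\ell^t$ by (5), and
$$
\mathbb E[X_k\mid S]=\sum_{s=1}^{t-1}\frac{\kappa_{s+1}}{s!}\,\mathbb E[W_{k,s}\mid S]+R_k.
$$

*Step 4: Cancellation.* Let $u$ be as in the statement. By (6), for every test function $g$ and $1\le s<t$,
$$
\mathbb E\Big[g(S)\sum_ku_k\kappa_{s+1}(X_k)W_{k,s}\Big]=\Big\langle\sum_ku_k\kappa_{s+1}(X_k)a_k^{\otimes s},\ \mathbb E\nabla^sg(S)\Big\rangle=0.
$$
Hence the terms of each order $s<t$ cancel in $\mathbb E[u^\top X\mid S]$. ∎

### A.3 Proof of Theorem 1

Take $H$ from Lemma 1, with $\theta=\gamma\pi/T$ and $h_0=\lfloor\gamma r\rfloor$. Since $(\ell_k^*)^t\le\sum_l\ell_k(G_l)^t$,
$$
\sum_{k\notin H}\mathbb E(\ell_k^*)^t\le Cd^t/r^{t-1}.\tag{8}
$$

*Step 1: A random subspace on which $M$ is small.* Let $\mathcal U_K$ be the space of vectors supported on $K\setminus H$ that satisfy (4). Let $\Pi_K$ be the orthogonal projection onto it. Both depend on $\omega$ only through $K$.

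Let $M_\omega$ be the second-moment matrix of $\mathbb E[X\mid S,\omega]$ given $\omega$. Because $X$ is independent of $K$, Jensen's inequality gives
$$
M\preceq\mathbb E[M_\omega\mid K].\tag{9}
$$

Fix $\omega$, and let $\mathcal U'\subseteq\mathcal U_K$ consist of the vectors supported on good indices. By Lemma 2 and Bessel's inequality, the trace of $M_\omega$ on $\mathcal U'$ is at most the sum of $\|R_k\|_2^2$ over good $k\notin H$.

The orthogonal complement of $\mathcal U'$ in $\mathcal U_K$ has dimension at most the number of indices in $K\setminus H$ that are not good. This number is at most $\sum_{k\notin H}(4\ell_k^*)^t$. On that complement we have $u^\top M_\omega u\le|u|^2$, since $(X_k)_{k\in K}$ is orthonormal given $\omega$. Adding the two contributions gives
$$
\operatorname{tr}(M_\omega\Pi_K)\le C\sum_{k\notin H}(\ell_k^*)^t.
$$
With $Q=\mathbb E\Pi_K$, inequalities (8) and (9) imply
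$$
\operatorname{tr}(MQ)\le Cd^t/r^{t-1}.\tag{10}
$$

*Step 2: A deterministic subspace.* Symmetric tensors of order $s$ over $\mathbb R^d$ form a space of dimension $\binom{d+s-1}{s}$, so (4) imposes at most $N_t$ linear constraints. Thus $\Pi_K$ is the coordinate projection onto $K\setminus H$ minus an orthogonal projection $P_K$ of rank at most $N_t$. On $\mathbb R^{[q]\setminus H}$ we therefore have
$$
Q=(1-\gamma)I-\mathbb EP_K,\qquad\operatorname{tr}\mathbb EP_K\le N_t.
$$
At most $N_t/(1-2\gamma)$ eigenvalues of $\mathbb EP_K$ exceed $1-2\gamma$. Let $\mathcal V\subseteq\mathbb R^{[q]\setminus H}$ be the span of the remaining eigenvectors, and let $\Pi_{\mathcal V}$ be the projection onto it. Since $Q\succeq0$, we get $Q\succeq\gamma\Pi_{\mathcal V}$.

Moreover, $N_t\le r/(1+\eta)\le(1-4\gamma)r\le(1-2\gamma)^2r$. So the codimension of $\mathcal V$ in $\mathbb R^q$ is at most $\gamma r+(1-2\gamma)r=(1-\gamma)r$. Ky Fan's minimum principle and (10) give
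$$
\sum_{h>(1-\gamma)r}\sigma_h^2\le\operatorname{tr}(M\Pi_{\mathcal V})\le Cd^t/r^{t-1}.
$$
This proves the tail bound. The sum on the left has at least $\gamma r$ terms with $h\le r+1$, so $\sigma_{r+1}^2\le C(d/r)^t$. Together with (1), this completes the proof. ∎

### A.4 Two-layer models and the proof of Proposition 1

Let $\mathcal F$ be an index set of size $f$, with vectors $a_e\in\mathbb R^d$ for $e\in\mathcal F$. The associated *two-layer model* has noise law $\mu$ and mechanisms
$$
Z_e=X_e\ \ (e\in\mathcal F),\qquad Z'_v=\sum_e(a_e)_vZ_e+X'_v\ \ (v\in[d]),\qquad Y=\sum_eZ_e+X_Y.
$$
The markers are $S=(Z'_1,\dots,Z'_d)$. Put
$$
w^*=\mathbb E[X_{\mathcal F}\mid S],\qquad w=\mathbb E[X_{\mathcal F}\mid I_C],\qquad M'=\mathbb E\,ww^\top.
$$
By martingale convergence, we can make $\mathbb E|w-w^*|^2$ arbitrarily small by taking the contexts to be the cells of a fine enough finite partition of $\mathbb R^d$.

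The *knockout action* $e$ sets $Z_{e'}=0$ for all $e'\ne e$. Its outcome is $X_e+X_Y$, which has variance $2$. For these $f$ actions, the rows of $\mathbf L$ are centered in $L^2(p)$ and have Gram matrix $M'$. Centering the rows of a rank-$r$ model with fixed action effects cannot increase its error, and it leaves those rows in a space of dimension at most $r$. The Eckart–Young theorem therefore gives
$$
2f\,e_r(\mathbf L)^2\ge\text{the sum of the $f-r$ smallest eigenvalues of }M'.\tag{11}
$$

For $V=\sum_kv_kX_k$, let $\mathcal H_s(V)$ be $s!$ times the coefficient of $z^s$ in the formal power series $e^{zV}/\mathbb Ee^{zV}$. This is the Appell polynomial of degree $s$ in $V$.

**Lemma 3.** *If $\mu$ has all moments finite, then $\mathbb E[X_k\mathcal H_s(V)]=\kappa_{s+1}(\mu)\,v_k^s$ and $\|\mathcal H_s(V)\|_4\le C_{\mu,s}|v|^s$ for all $s\ge1$.*

*Proof.* By independence, as formal series,
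$$
\frac{\mathbb E[X_ke^{zV}]}{\mathbb Ee^{zV}}=\frac{\mathbb E[X_ke^{zv_kX_k}]}{\mathbb Ee^{zv_kX_k}}=\sum_{s\ge1}\kappa_{s+1}(\mu)\frac{(v_kz)^s}{s!}.
$$
Next, $\mathcal H_s(V)$ is a universal linear combination of products $V^{s_0}\prod_{l\ge 1}\mathbb EV^{s_l}$ whose exponents sum to $s$. Each product has $L^4$ norm at most $\|V\|_{4s}^s$, which (2) bounds as claimed. ∎

*Proof of Proposition 1.* Take $d=1$, $\mathcal F=[f]$, $a_e=2^e$, and the knockout actions.

(a) Suppose $u^\top w^*=0$ almost surely. Lemma 3 with $V=S$ gives $\kappa_{s+1}(\mu)\sum_eu_e2^{es}=0$ for all $s\ge1$. By Marcinkiewicz's theorem, a non-Gaussian law with all moments finite has infinitely many nonzero cumulants. Along these orders, the term with the largest $e$ such that $u_e\ne0$ would dominate the sum, so $u=0$. Thus $\operatorname{Cov}(w^*)$ is positive definite, and so is $M'$ for a fine partition. Now apply (11).

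(b) The marker $S=X'_1+\sum_e2^eX_e$ determines all the signs in it. Taking its values as the contexts gives $M'=I$, and (11) applies. ∎

### A.5 Proof of Theorem 2

**Lemma 4.** *Let $\mu,t$ be as in Theorem 2, let $d\le f\le\binom dt$, and put $\epsilon=(d/f)^{t/2}$. There are a two-layer model with unit edge weights and a random vector $g\in\mathbb R^f$ such that $\mathbb E|g|^4\le Cf^2$ and*
$$
\mathbb E\big[|\Pi w|\,|g|\big]\ge c\,\epsilon\operatorname{rank}\Pi
$$
*for every orthogonal projection $\Pi$ on $\mathbb R^f$. The constants depend only on $\mu,t$.*

*Proof.* Among all families of $f$ distinct $t$-subsets of $[d]$, choose $\mathcal F$ to minimize the sum of squared vertex degrees. Its degrees differ by at most one. Indeed, if $\deg v\ge\deg v'+2$, then more sets contain $v$ without $v'$ than contain $v'$ without $v$. Replacing $v$ by $v'$ in a suitable one of them produces a set outside $\mathcal F$ and lowers the sum. The maximum degree is therefore $\Delta\le tf/d+1$.

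Let $a_e$ be the indicator vector of $e$, and put
$$
V_e=\langle a_e,S\rangle=\sum_{e'}|e\cap e'|\,X_{e'}+\sum_{v\in e}X'_v,\qquad g_e=\epsilon\,\mathcal H_t(V_e).
$$
Then $\operatorname{Var}V_e\le t^2\Delta+t\le Cf/d$. Lemma 3 gives $\|g_e\|_4\le C$, and hence $\mathbb E|g|^4\le Cf^2$. Since $g$ is a function of $S$, the same lemma gives
$$
\mathbb E[w^*g^\top]=\mathbb E[X_{\mathcal F}\,g^\top]=\epsilon\,\kappa_{t+1}(\mu)\,\Gamma,\qquad\Gamma_{ee'}=|e\cap e'|^t.
$$
We have $\Gamma\succeq I$. To see this, note that $u^\top\Gamma u=|\sum_eu_ea_e^{\otimes t}|^2$, and that the entry of this tensor at the increasing enumeration of $e$ is $u_e$. Therefore
$$
|\mathbb E\langle\Pi w^*,g\rangle|\ge\epsilon\,|\kappa_{t+1}(\mu)|\operatorname{rank}\Pi.
$$
Choosing the partition so fine that $\mathbb E[|w-w^*|\,|g|]\le\epsilon|\kappa_{t+1}(\mu)|/2$ proves the claim. ∎

*Proof of Theorem 2.* The upper bound is Theorem 1. For the lower bound, take $f=\lceil r/(1-\eta)\rceil$. Since $N_t\ge d$, we have $d\le f\le\binom dt$. Use the model of Lemma 4 with the knockout actions, and let $\Pi$ project onto the bottom $f-r\ge\eta f$ eigenvectors of $M'$. By Cauchy–Schwarz,
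$$
\operatorname{tr}(\Pi M')=\mathbb E|\Pi w|^2\ge\frac{(c\epsilon\eta f)^2}{\mathbb E|g|^2}\ge c\,\epsilon^2f.
$$
Now (11) gives $e_r(\mathbf L)\ge c\epsilon\ge c(d/r)^{t/2}$. ∎

### A.6 Proof of Theorem 3

*Part (a).* Put $R=(\bar F^\top\bar F+\lambda I)^{-1}$. Direct multiplication shows that
$$
\begin{pmatrix}I&\bar F\\\bar F^\top&-\lambda I\end{pmatrix}^{-1}=\begin{pmatrix}I-\bar FR\bar F^\top&\bar FR\\R\bar F^\top&-R\end{pmatrix}.\tag{12}
$$
Let $h,h',\zeta$ be the $(b+1,b+1)$ entries of $\bar FR\bar F^\top$, $I-\lambda R$, and $\bar FR$, respectively. Then $h,h'\in[0,1)$. The $2\times2$ block of (12) belonging to the last action and the last context is
$$
\begin{pmatrix}1-h&\zeta\\\zeta&-(1-h')/\lambda\end{pmatrix}.
$$
Its inverse is the Schur complement obtained by eliminating all other indices from the matrix being inverted in (12). By (12) with $F$ in place of $\bar F$, the off-diagonal entry of that Schur complement is $y-\hat y_\lambda$. Hence
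$$
y-\hat y_\lambda=\frac{\lambda\zeta}{\lambda\zeta^2+(1-h)(1-h')}.
$$
On the event $\mathcal G=\{h\le1/2,\ h'\le1/2\}$, this gives $|y-\hat y_\lambda|\le4\lambda|\zeta|$.

Let $s_l$ be the singular values of $\bar F$, and put $\Phi=\mathbb E\sum_ls_l^2/(s_l^2+\lambda)$. The law of $\bar F$ is invariant under separate permutations of rows and columns. Therefore
$$
\mathbb Eh=\mathbb Eh'=\frac{\Phi}{b+1},\qquad\mathbb E\zeta^2=\frac1{(b+1)^2}\,\mathbb E\sum_l\frac{s_l^2}{(s_l^2+\lambda)^2}\le\frac{\Phi}{\lambda(b+1)^2}.
$$
The projection used for (1) approximates $\bar F$ by a matrix of rank at most $r+1$, with expected squared Frobenius error at most $(b+1)^2\sigma_{r+1}^2$. By the Eckart–Young theorem and Theorem 1 with $\eta=1$,
$$
\Phi\le r+1+(b+1)^2\sigma_{r+1}^2/\lambda\le Cr.
$$
Markov's inequality gives $\mathbb P(\mathcal G^c)\le4\Phi/(b+1)\le Cr/b$. Finally,
$$
\mathbb E[(y-\hat y_\lambda)^2\mathbf 1_{\mathcal G}]\le16\lambda\Phi/(b+1)^2\le C(d/r)^t.
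$$

*Part (b).* Use the model of Lemma 4 with $f=4b$. A random action replaces the mechanism of $Y$ by $Y=\sum_eu_eZ_e$, where $u\sim\mathcal N(0,I/f)$. Then $\mathbb E\tau_i^2=1$.

Condition on the first $b$ contexts. Let $\Pi$ project onto the vectors orthogonal both to their $b$ values of $w$ and to the top $b$ eigenvectors of $M'$. Then $\operatorname{rank}\Pi\ge f/2$. From now on, $w$ refers to the last context.

The matrix $M'$ is dominated by a principal submatrix of $M$. Eigenvalue interlacing and Theorem 1 thus give
$$
\mathbb E|\Pi w|^2\le\sum_{l>b}\sigma_l^2\le C\epsilon^2f.
$$
For $\theta>0$, let $\mathcal B=\{|\Pi w|>\theta\epsilon\sqrt f\}$. Lemma 4 and Hölder's inequality with exponents $2,4,4$ give
$$
c\epsilon f\le\mathbb E[|\Pi w|\,|g|]\le C\theta\epsilon f+C\epsilon f\,\mathbb P(\mathcal B)^{1/4}.
$$
For a small enough constant $\theta$, it follows that $\mathbb P(\mathcal B)\ge c$.

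Now reveal to the estimator all contexts and the first $b$ actions. The data depend on the vector $u$ of the last action only through its inner products with the first $b$ context vectors. Given all this information, $y=u^\top w$ is Gaussian with variance at least $|\Pi w|^2/f$, which exceeds $\theta^2\epsilon^2$ on $\mathcal B$. On $\mathcal B$, any estimate therefore misses by at least $\theta\epsilon/2$ with conditional probability at least $1/2$. Since $\epsilon=(d/(4b))^{t/2}$, the claim follows. ∎
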